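\documentclass[11pt]{article}
\usepackage[top=1.0in,bottom=1.0in,left=1.5in,right=1.5in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite,microtype}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rint}{\operatorname{int}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\subhead}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{A Short Proof of the Sufficient Conditions for the $H$-property of Step-graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas and Chen proved that a step-graphon has the $H$-property if its skeleton graph is connected and has an odd cycle, and its concentration vector lies in the relative interior of the edge polytope. We give a short proof of this theorem that uses only Hall's marriage theorem, the law of large numbers, and one union bound.
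\end{abstract}

\section{Introduction and Main Result}

The $H$-property, introduced by Belabbas, Chen, and Ba\c{s}ar~\cite{bcb}, asks that a large graph sampled from a graphon can be covered, with high probability, by disjoint directed cycles. It comes from structural system theory, where such covers are needed for stability and ensemble controllability. For step-graphons, necessary conditions were found in~\cite{bcb}, and Belabbas and Chen~\cite{bc} showed that slightly stronger ones are sufficient. Their proof builds the cover explicitly. We prove the same theorem by showing that the only obstruction to a cover is unlikely to occur.

\head{$H$-property:}
Let $W:[0,1]^2\to[0,1]$ be a {\em graphon}, that is, a measurable symmetric function. A sample $G_n=(V,E)\sim W$ has nodes $v_1,\ldots,v_n$, which receive independent uniform {\em coordinates} $y_1,\ldots,y_n\in[0,1)$. Given the coordinates, each unordered pair of distinct nodes $v_a,v_b$ is an edge with probability $W(y_a,y_b)$, independently of the other pairs.

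For a graph $G$, the digraph $\vec G$ contains both orientations of each edge of $G$. A {\em Hamiltonian decomposition} of $\vec G$ is a family of directed cycles whose node sets partition $V$. Cycles of length two are allowed.

\begin{definition}[$H$-property]
A graphon $W$ has the {\bf $H$-property} if, for $G_n\sim W$, the probability that $\vec G_n$ has a Hamiltonian decomposition tends to $1$ as $n\to\infty$.
\end{definition}

\head{Key objects:}
We keep the terminology of~\cite{bcb,bc}. A graphon $W$ is a {\em step-graphon}, with {\em partition} $\sigma=(\sigma_0,\ldots,\sigma_q)$, $0=\sigma_0<\cdots<\sigma_q=1$, if it takes a constant value $p_{ij}$ on each block $[\sigma_{i-1},\sigma_i)\times[\sigma_{j-1},\sigma_j)$.

\begin{definition}[Concentration vector, skeleton graph, edge polytope]
The {\bf concentration vector} $x^*\in\R^q$ lists the lengths $x_i^*:=\sigma_i-\sigma_{i-1}$. The {\bf skeleton graph} $S=(U,F)$ has nodes $u_1,\ldots,u_q$ and an undirected edge $(u_i,u_j)$ whenever $p_{ij}>0$, which is a self-loop if $i=j$. With $e_1,\ldots,e_q$ the standard basis of $\R^q$, the {\bf edge polytope} is
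$$
\cX(S):=\conv\left\{\tfrac12(e_i+e_j)\mid (u_i,u_j)\in F\right\}.
$$
\end{definition}

We write $\rint\cX(S)$ for the interior of $\cX(S)$ relative to its affine hull. As in~\cite{bc}, the skeleton graph is assumed to be connected.

\head{Main result:}
The two conditions of~\cite{bc} are the following.

\subhead{Condition A:} $S$ contains an odd cycle, a self-loop being a cycle of length one.

\subhead{Condition B:} $x^*\in\rint\cX(S)$.

\medskip
These hypotheses do not depend on the partition~\cite{bcb,bc}:

\begin{proposition}\label{prop:inv}
If, for one partition for a step-graphon $W$, the skeleton graph is connected and Conditions~A and~B hold, then this is so for every partition for~$W$.
\end{proposition}

Our argument works with a single partition and does not use the proposition. A proof is included in Appendix~\ref{app:inv} only to justify the parenthesis in the next statement.

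\begin{main}[Belabbas and Chen~\cite{bc}]
Let $W$ be a step-graphon. Suppose that, for some (equivalently, every) partition, the skeleton graph is connected and Conditions~A and~B hold. Then $W$ has the $H$-property.
\end{main}

\begin{remark}[Earlier proofs]
The proof in~\cite{bc} sets up local coordinates on two edge polytopes, applies a rounding theorem for matrices, decomposes a complete multipartite graph into cycles, and embeds the cycles in $G_n$ with the Erd\H{o}s--R\'enyi matching theorem. Chen~\cite{chen} extended the result to directed step-graphons and to Hamilton cycles, and Gao, Hu, and Chen~\cite{ghc} obtained an exponential rate of convergence. These two papers also start from a cover of a complete multipartite graph. They transfer it to the sample by the Blow-up Lemma~\cite{kss}, after removing the self-loops of the skeleton.

The closest work is that of Belabbas~\cite{bel} on a directed model, in which loops and the two orientations of each pair are sampled independently. As outlined in~\cite[Section~1.5]{bel}, on which our comparison is based, he describes the relevant polytope by Hall inequalities and uses their margin at interior points to match a random bipartite graph. The idea of applying Hall's theorem with a margin to step-graphons is therefore not new. To use his route for the Main Theorem, one would need that description of the polytope, the dimension formula of~\cite{oh} to exploit Condition~A, and a matching lemma for dependent orientations. Below, the first two are replaced by a parity argument (Lemma~\ref{lem:skeleton}). The third is reduced to one geometric series by a pigeonhole argument that treats node sets of all sizes at once (Lemma~\ref{lem:transfer}).
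\end{remark}

\head{Outline of proof:}
The proof applies one notion to both $S$ and $G_n$. Its name is adapted from~\cite{my}, where the two sets are required to be disjoint.

\begin{definition}[Hole]
A {\bf hole} of a graph is a pair $(P,Q)$ of nonempty, possibly overlapping, sets of nodes such that there is no edge $(v,w)$ with $v\in P$ and $w\in Q$. In particular, no node of $P\cap Q$ has a self-loop.
\end{definition}

\subhead{Step 1:} The two sides of a hole of $S$ have total $x^*$-weight less than $1$. These inequalities are a form of the stability condition of Mairesse and Moyal~\cite{mm} for stochastic matching, and their link with positive edge weights is known in that setting~\cite{bmm,comte}. We prove the one implication that we need.

\subhead{Step 2:} Consequently, for typical coordinates, any two sets $P,Q\subseteq V$ with $|P|+|Q|>n$ have fixed fractions of their nodes above the two ends of some edge of~$S$.

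\subhead{Step 3:} Such a pair is thus very unlikely to be a hole of $G_n$, whereas by Hall's theorem some such pair is a hole if there is no Hamiltonian decomposition. We conclude by a union bound, of the kind used by Erd\H{o}s and R\'enyi~\cite{er} for zero submatrices of a random matrix.

\head{Notation:}
For $I\subseteq U$, let $\bfo_I\in\R^q$ be its indicator vector, with entries $\bfo_I(i)$, and let $x^*(I):=\bfo_I^\top x^*$. We put $\bfo:=\bfo_U$. The set of nodes of $G_n$ with coordinate in $[\sigma_{i-1},\sigma_i)$ is denoted by $V_i$. Finally, $N(P)$ is the set of nodes having a neighbor in~$P$.

\section{Analysis and Proof of the Main Theorem}

We fix a partition for which $S$ is connected and Conditions~A and~B hold.

\subsection{On the edge polytope and the holes of $S$}

\begin{lemma}\label{lem:skeleton}
Every hole $(I,J)$ of $S$ satisfies $x^*(I)+x^*(J)<1$.
\end{lemma}

\begin{proof}
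Put $h:=\bfo_I+\bfo_J-\bfo$. We have to show that $h^\top x^*<0$. For each edge $(u_i,u_j)$ of $S$,
\begin{equation}\label{eq:brackets}
h_i+h_j=\big[\bfo_I(i)+\bfo_J(j)-1\big]+\big[\bfo_I(j)+\bfo_J(i)-1\big].
\end{equation}
Neither bracket is positive, because $(I,J)$ is a hole. Hence $h^\top x\le 0$ on $\cX(S)$.

Suppose that $h^\top x^*=0$. A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. By Condition~B, both brackets in~\eqref{eq:brackets} then vanish for every edge, that is,
$$
u_i\in I\iff u_j\notin J\qquad\text{whenever }(u_i,u_j)\in F.
$$
It follows that a walk of length two that starts in $I$ also ends in $I$. Any two nodes of $S$ are joined by a walk of even length, since $S$ is connected and a detour around the odd cycle changes the parity. As $I$ is nonempty, we get $I=U$. But then the nodes of $J$ have no neighbors, which is impossible in a connected graph with at least one edge.
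\end{proof}

Since $S$ has finitely many holes, we can fix $\epsilon\in(0,1/q)$ such that
\begin{equation}\label{eq:margin}
x^*(I)+x^*(J)\le 1-3q\epsilon\qquad\text{for every hole $(I,J)$ of $S$.}
\end{equation}

\subsection{From node sets of $G_n$ to an edge of $S$}

Let $\ce_n$ be the event that $|V_i|\le (x_i^*+\epsilon)n$ for all $i=1,\ldots,q$. It depends only on the coordinates, and $\bP(\ce_n)\to1$ by the law of large numbers.

\begin{lemma}\label{lem:transfer}
Suppose that $\ce_n$ holds, and let $P,Q\subseteq V$ satisfy $|P|+|Q|>n$. Then $S$ has an edge $(u_i,u_j)$, possibly a self-loop, such that
$$
|P\cap V_i|\ge\epsilon|P|\quad\text{and}\quad |Q\cap V_j|\ge\epsilon|Q|.
$$
\end{lemma}

\begin{proof}
Let $I:=\{u_i : |P\cap V_i|\ge\epsilon|P|\}$ and $J:=\{u_j : |Q\cap V_j|\ge\epsilon|Q|\}$. Both sets are nonempty because $\epsilon<1/q$. The sets $V_i$ with $u_i\notin I$ together contain at most $q\epsilon|P|$ nodes of $P$, so
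$$
(1-q\epsilon)|P|\le\sum_{u_i\in I}|V_i|\le\big(x^*(I)+q\epsilon\big)n.
$$
The same holds for $Q$ and $J$. Adding the two inequalities and using $|P|+|Q|>n$ gives $x^*(I)+x^*(J)>1-3q\epsilon$. By~\eqref{eq:margin}, $(I,J)$ is not a hole, so some edge joins $I$ to~$J$.
\end{proof}

\subsection{Proof of the Main Theorem}

Hall's theorem~\cite{hall} says that a finite family of finite sets has distinct representatives if, for every $k$, any $k$ of the sets together contain at least $k$ elements. We use it in the following standard (Frobenius--K\"onig) form.

\begin{lemma}\label{lem:hall}
If $\vec G_n$ has no Hamiltonian decomposition, then $G_n$ has a hole $(P,Q)$ with
\begin{equation}\label{eq:sizes}
|P|+|Q|=n+1\quad\text{and}\quad 1\le |P|\le|Q|.
\end{equation}
\end{lemma}

\begin{proof}
Distinct representatives of the sets $N(\{v\})$, $v\in V$, would define a permutation of $V$ that sends each node to a neighbor. Its cycles would form a Hamiltonian decomposition. Hence some $P\subseteq V$ has $|N(P)|\le|P|-1$. Let $Q$ consist of $n+1-|P|$ nodes outside $N(P)$, and exchange $P$ and $Q$ if $|P|>|Q|$.
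\end{proof}

\begin{proof}[Proof of the Main Theorem]
Let $p:=\min\{p_{ij}\mid (u_i,u_j)\in F\}>0$ and $n\ge4/\epsilon$. We condition on coordinates for which $\ce_n$ holds, so that the edges of $G_n$ are independent.

Fix $P,Q\subseteq V$ satisfying~\eqref{eq:sizes}, put $k:=|P|$, and note that $|Q|>n/2$. Let $(u_i,u_j)$ be the edge given by Lemma~\ref{lem:transfer}. The number of unordered pairs $\{v,w\}$ of distinct nodes with $v\in P\cap V_i$ and $w\in Q\cap V_j$ is at least
$$
\frac12\,\epsilon k\left(\frac{\epsilon n}{2}-1\right)\ge\frac{\epsilon^2kn}{8},
$$
where the $-1$ and the factor $\frac12$ allow for the two sets to overlap. Each of these pairs is an edge with probability at least $p$. Thus $(P,Q)$ is a hole with probability at most $e^{-p\epsilon^2kn/8}$.

For a given $k$, there are at most $\binom nk\binom n{k-1}\le n^{2k}$ choices of $(P,Q)$. By Lemma~\ref{lem:hall},
\begin{equation}\label{eq:final}
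\bP(\vec G_n\text{ has no Hamiltonian decomposition})
\le 1-\bP(\ce_n)+\sum_{k\ge1}r_n^k,
\end{equation}
where $r_n:=n^2e^{-p\epsilon^2n/8}$. Since $\bP(\ce_n)\to1$ and $r_n\to0$, the right-hand side tends to~$0$.
\end{proof}

\begin{remark}[Rate of convergence]\label{rem:rate}
Each $|V_i|$ is binomial with mean $nx_i^*$, so it exceeds $(x^*_i+\epsilon)n$ with probability at most $e^{-2\epsilon^2n}$ by Hoeffding's inequality~\cite{hoeffding}. For $n\ge4/\epsilon$, the probability in~\eqref{eq:final} is therefore at most
$$
qe^{-2\epsilon^2n}+2n^2e^{-p\epsilon^2n/8}.
$$
Indeed, the series is at most $2r_n$ if $r_n\le\frac12$, and the bound is trivial otherwise. This recovers the exponential rate of~\cite[Theorem~1, item~1]{ghc}.
\end{remark}

\section{Conclusions}

For a step-graphon with connected skeleton graph, Conditions~A and~B are needed only to show that every hole of the skeleton has weight less than one. The $H$-property and its exponential rate then follow from Hall's theorem by counting, with no rounding, no refinement of the partition, and no separate treatment of self-loops. The argument is not constructive. In particular, it does not give the additional information, contained in the proof in~\cite{bc}, that all but a bounded number of the cycles can be taken of length two.

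\appendix

\section{Proof of Proposition~\ref{prop:inv}}\label{app:inv}

Any two partitions have a common refinement. It is therefore enough to show that the hypotheses hold for $\sigma$ if and only if they hold for a refinement $\sigma'$, whose skeleton graph and concentration vector we denote by $S'$ and $x'$. Write $\mu(a)=i$ if the $a$th interval of $\sigma'$ lies in the $i$th interval of $\sigma$. Then $\mu$ is onto, $x_i^*=\sum_{\mu(a)=i}x'_a$, and $(u'_a,u'_b)$ is an edge of $S'$ exactly when $(u_{\mu(a)},u_{\mu(b)})$ is an edge of $S$.

\subhead{Connectedness and Condition A:}
A graph is connected and has an odd cycle if and only if any two nodes, equal or not, are joined by a walk of odd length. Walks in $S'$ project under $\mu$ to walks in $S$. Conversely, a walk of positive length in $S$ lifts to $S'$ with any prescribed preimages of its two ends. So $S$ has this property if and only if $S'$ does.

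\subhead{Condition B:}
The relative interior of the convex hull of finitely many points is the set of their convex combinations with all coefficients positive~\cite[Theorem~6.9]{rock}. Thus Condition~B says that $x^*=C\bfo$ for a symmetric matrix $C=[c_{ij}]$ that is positive on the edges of $S$ and zero elsewhere. (The coefficient of an edge is $2c_{ij}$ if $i\ne j$, and $c_{ii}$ for a self-loop.) Such a matrix $C$ for $\sigma$ yields one for $\sigma'$ by
$$
c'_{ab}:=c_{\mu(a)\mu(b)}\,\frac{x'_a\,x'_b}{x^*_{\mu(a)}\,x^*_{\mu(b)}},
$$
and such a matrix $C'$ for $\sigma'$ yields one for $\sigma$ by $c_{ij}:=\sum_{\mu(a)=i,\ \mu(b)=j}c'_{ab}$. In both cases the symmetry and the support are clear, and the row sums follow from $x_i^*=\sum_{\mu(a)=i}x'_a$. \qed

\end{document}
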